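# Hardness of Strict Feasibility in Polynomial $P_*$-Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementarity problem with a continuous $P_*$-map has a nonempty bounded solution set exactly when it is strictly feasible. We study the cost of checking this condition. Fix any $\kappa>0$, and consider rational polynomial maps of degree at most seven that are $P_*(\kappa)$-maps on all of $R^n$. We prove that deciding strict feasibility, finding a strictly feasible point, and approximately solving the problem from a given strictly feasible point are each at least as hard as the sink-of-verifiable-line problem. Hence, none of them can be done in polynomial time if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. For cubic maps, each task is at least as hard as the P-matrix linear complementarity problem with unrestricted handicap. Quadratic $P_*$-maps are affine. The main tool is a linear congruence that turns a large class of nonlinear systems into $P_*(\kappa)$-maps with $\kappa$ arbitrarily small.

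**Key Words.** Complementarity problems, strict feasibility, $P_*$-maps, polynomial maps, computational complexity.

## 1. Introduction

Inequalities between vectors are understood componentwise. We write $e=(1,\dots,1)^T$, $e_i$ for the unit vectors, and $[t]_+=\max\{0,t\}$. The symbol $\|\cdot\|$ stands for the maximum norm and the induced matrix norm. A map $f:R^n\to R^n$ defines the complementarity problem

$$\text{(CP)}\qquad x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$

A point $u$ is strictly feasible if $u>0$ and $f(u)>0$.

Zhao and Li (Ref. 1) proved that, for a continuous $P_*$-map, such a point exists if and only if the solution set is nonempty and bounded. Their aim was to obtain criteria for checking strict feasibility, and they proposed to compute a strictly feasible point by minimizing a measure function. Their theorem shows that $P_*$-problems share a basic qualitative property of monotone problems. It leaves open whether they share the tractability of those problems.

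Two special cases suggest that they might. For affine $P_*(\kappa)$-maps, interior-point algorithms run in time polynomial in the input size and the handicap $\kappa$ (Ref. 2); see Refs. 3–4 for recent improvements. For $\kappa=0$, the map is monotone, and Lipschitz problems on a box can be approximated efficiently by the ellipsoid method (Ref. 5). For nonlinear maps with $\kappa>0$, the interior-point bounds of Refs. 6–7 involve an additional smoothness constant of scaled Lipschitz type.

Polynomial maps of fixed degree are the natural test case. Such a map is determined by polynomially many of its values, so counting function evaluations cannot reveal any difficulty. To our knowledge, no hardness result was available for these maps when $\kappa$ is bounded.

We show that, for every $\kappa>0$, strict feasibility for $P_*(\kappa)$-maps of degree seven is at least as hard as the sink-of-verifiable-line problem. That problem is intractable under the cryptographic assumptions of Ref. 8. The same holds for approximately solving the CP, even when a strictly feasible starting point is supplied. In degree three, a polynomial algorithm for one value $\kappa>0$ would solve all P-matrix linear complementarity problems in polynomial time.

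The proofs rest on a congruence $F\mapsto B^TF(B\,\cdot)$, which preserves the degree and creates the $P_*(\kappa)$ property. It combines two classical devices: a graded diagonal scaling, as used for matrices by Fisher and Fuller (Ref. 9), and the nonvanishing of all minors of a Cauchy matrix. Our encoding of a verifiable line is a differentiable version of the hierarchical search of Fearnley, Gordon, Mehta, and Savani (Ref. 10). Related line problems have been used to prove cryptographic hardness for continuous local search (Ref. 11) and Tarski fixed points (Ref. 12).

Section 2 contains the definitions and the congruence theorem. Section 3 reduces a class of nonlinear equations to strict feasibility. Section 4 proves the hardness results and two limits on them. Section 5 contains some final remarks.

## 2. Definitions and General Congruence Theorem

**Definition 2.1.** See Refs. 1, 13. A map $f:R^n\to R^n$ is a $P_*(\kappa)$-map if, for all $x,x'\in R^n$,

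$$(x-x')^T[f(x)-f(x')]\ge-\kappa\sum_{i=1}^n\big[(x_i-x_i')(f_i(x)-f_i(x'))\big]_+ .\tag{1}$$

Many authors write $4\kappa$ in place of $\kappa$. The class grows with $\kappa$, so in proving hardness we assume that $\kappa$ is rational and $0<\kappa\le1$.

**Definition 2.2.** Fix $d$ and $\kappa$. The input is a $P_*(\kappa)$-map of degree at most $d$, given by its rational coefficients in binary. We consider three tasks.

(T1) Decide between the following cases, one of which is promised to hold: some $u\in(0,1]^n$ satisfies $f(u)\ge e$; or no $u\in R^n$ satisfies $f(u)\ge-e$.

(T2) Given that the first case holds, find a rational $x$ with $f(x)\ge-e$.

(T3) Given a rational strictly feasible point, find a rational $x\ge0$ with $f(x)\ge0$ and $x^Tf(x)\le1$.

Any test for strict feasibility performs (T1). By Theorem 4.2 of Ref. 1, so does any test for a nonempty bounded solution set. Any method that computes a strictly feasible point performs (T2).

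In a reduction, we call a constant *admissible* if it is a positive rational computable in polynomial time from the input. Such a constant may be exponentially large or small.

For two points $w,w'$, write $\Delta w=w-w'$ and $\Delta F=F(w)-F(w')$. The subscripts ${<}j$ and ${>}j$ select the corresponding components. An empty vector has norm zero.

**Definition 2.3.** Let $L\ge1$. A map $F:R^N\to R^N$ is *$L$-nested* if, for all $w,w'$ and every $j$, at least one of the following holds:

(i) $\Delta w_j\,\Delta F_j\ge0$;

(ii) $|\Delta w_j|\le L\|\Delta w_{>j}\|$;

(iii) $|\Delta F_j|\le L\|\Delta F_{<j}\|$.

Let $C$ be the $N\times N$ matrix with entries $C_{ji}=1/(2j-2i+1)$, and put $\omega=[(2N)!]^{-N-1}$.

**Lemma 2.1.** The matrix $C$ is nonsingular, and $h=C^{-1}e_N>0$. For all $a,r\in R^N$,

$$\sum_i|a_i(C^Tr)_i|+\sum_j|(Ca)_jr_j|\ge\omega^2\|a\|\,\|r\|.\tag{2}$$

**Proof.** Every square submatrix of $C$ is a Cauchy matrix and is therefore nonsingular. Since $(2N)!\,C$ is integral, every minor has modulus at least $[(2N)!]^{-N}$. By Cramer's rule, any $N$ rows chosen from the rows of $I$ and $C$ form a matrix whose inverse has norm at most $1/\omega$.

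It follows that at most $N-1$ components of $(a,Ca)$ have modulus below $\omega\|a\|$. Likewise, at most $N-1$ components of $(C^Tr,r)$ have modulus below $\omega\|r\|$. Among the $2N$ positions, one is exceptional for neither vector. This proves (2).

Now consider the partial fraction expansion

$$\frac{\prod_{j<N}(t-2j-1)}{\prod_{i\le N}(t-2i)}=\sum_i\frac{\tilde h_i}{t-2i}.$$

The zeros and poles interlace, so $\tilde h>0$. Substituting $t=2j+1$, $j=1,\dots,N$, shows that $C\tilde h$ is a positive multiple of $e_N$. □

The following theorem is the basis of the paper.

**Theorem 2.1.** Let $F:R^N\to R^N$ be $L$-nested, let $0<\kappa\le1$, and let

$$0<\theta\le\kappa\omega^2/(4N^2L),\qquad\Theta=\operatorname{diag}(\theta,\theta^2,\dots,\theta^N),\qquad B=\Theta C.\tag{3}$$

Then $f(x)=B^TF(Bx)$ is a $P_*(\kappa)$-map.

**Proof.** Given $x,x'$, put $w=Bx$, $w'=Bx'$, and

$$a=x-x',\qquad v=Ca=\Theta^{-1}\Delta w,\qquad r=\Theta\,\Delta F,\qquad b=C^Tr=f(x)-f(x').$$

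For an index $j$, condition (i) gives $v_jr_j\ge0$. Condition (ii) gives $|v_j|\le L\theta\|v\|$, and condition (iii) gives $|r_j|\le L\theta\|r\|$. Since $\|v\|\le N\|a\|$, in every case

$$v_jr_j\ge-NL\theta\|a\|\,\|r\|.\tag{4}$$

Let

$$\alpha_\pm=\sum_i[\pm a_ib_i]_+,\qquad\gamma_\pm=\sum_j[\pm v_jr_j]_+.$$

From $a^Tb=v^Tr$ we get $\alpha_-+\gamma_+=\alpha_++\gamma_-$. Thus, the left side of (2) equals $2(\alpha_++\gamma_-)$. By (2)–(4),

$$\gamma_-\le N^2L\theta\|a\|\,\|r\|\le(\kappa/2)(\alpha_++\gamma_-).$$

Since $\kappa\le1$, this yields $\gamma_-\le\kappa\alpha_+$. Therefore,

$$a^Tb=v^Tr\ge-\gamma_-\ge-\kappa\alpha_+,$$

which is (1). □

## 3. Reduction of Nonlinear Equations to Strict Feasibility

We need a sufficient condition for nestedness that allows unbounded derivatives. Split the variables as $w=(z,u)\in R^m\times R^n$, and split the map accordingly as $F=(G,Q)$. When the Jacobian block $G_z$ is invertible, put

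$$\partial\varphi=\varphi_u-\varphi_zG_z^{-1}G_u .$$

This is the derivative of $\varphi$ with respect to $u$ along the level set of $G$ through the given point.

**Definition 3.1.** Let $L\ge1$. A $C^1$ map $F=(G,Q)$ is an *$L$-feedback system* if the following conditions hold at every point.

(a) Each $G_k$ is independent of $z_1,\dots,z_{k-1}$. Its derivative $W_k$ with respect to $z_k$ is at least 1, and all its partial derivatives have modulus at most $LW_k$.

(b) All partial derivatives of $Q$ have modulus at most $L$.

(c) All leading principal minors of $\partial Q$ are at least $1/L$.

The case $m=0$ is allowed. In our applications, the $z_k$ are the intermediate results of a computation, listed from last to first.

**Lemma 3.1.** Let $F$ be an $L$-feedback system in $N$ variables, and put $L'=(NL)^{2N+2}$. Then $F$ is $L'$-nested and bijective, and $F^{-1}$ is $L'$-Lipschitz.

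**Proof.** Divide the $k$th row of $F'$ by $W_k$, for $k\le m$. The resulting matrix has entries bounded by $L$. By (a), (c), and the Schur formula, its leading principal minors $d_1,\dots,d_N$ lie between $1/L$ and $L_1=(NL)^N$. Put $d_0=1$, and define

$$\Phi_j(w)=(F_1(w),\dots,F_{j-1}(w),w_j,\dots,w_N),\qquad1\le j\le N+1.$$

The Jacobian of $\Phi_j$ is obtained from a matrix with entries bounded by $L$ and determinant $d_{j-1}$ by multiplying rows by numbers at least 1. Hence, $\|(\Phi_j')^{-1}\|\le L_1$.

Hadamard's theorem (Ref. 14) states that a $C^1$ map of $R^N$ with uniformly bounded inverse Jacobian is a diffeomorphism onto $R^N$. Thus, $\Phi_j^{-1}$ exists and is $L_1$-Lipschitz. Taking $j=N+1$ proves the assertions about $F^{-1}$.

Let $j\le m$, and suppose that $|\Delta w_j|>NL\|\Delta w_{>j}\|$. By (a), the derivative of $G_j$ in the direction $\Delta w$ has the sign of $\Delta w_j$ everywhere. So (i) holds.

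Let $j>m$, and put $L_2=NLL_1$. The function $F_j\circ\Phi_j^{-1}$ is $L_2$-Lipschitz, and its $j$th partial derivative is $d_j/d_{j-1}\ge1/L_2$. If (i) fails, it follows that

$$|\Delta F_j|+|\Delta w_j|/L_2\le L_2\|\Delta F_{<j}\|+L_2\|\Delta w_{>j}\|.$$

Hence, (ii) or (iii) holds with the constant $L_2^2=L'$. □

Taking $m=0$ gives a result of independent interest.

**Corollary 3.1.** Let $F$ be a $C^1$ map whose Jacobian is bounded and has leading principal minors bounded below by a positive constant. For every $\kappa>0$, there is a nonsingular $B$ such that $B^TF(B\,\cdot)$ is a $P_*(\kappa)$-map.

We now pass from equations to the three tasks.

**Theorem 3.1.** Fix $d\ge1$ and $\kappa>0$. Suppose that we are given a rational $L$, a rational polynomial $L$-feedback system $F$ of degree at most $d$, and a rational affine function $\ell$. Assume that $|\ell(w^*)|\ge1$ at the zero $w^*$ of $F$. Then the sign of $\ell(w^*)$ can be found in polynomial time with one call to any one of (T1), (T2), (T3).

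**Proof.** By Lemma 3.1, we may replace $L$ by an admissible constant such that $F$ is $L$-nested and

$$\|\Delta w\|\le L\|\Delta F\|,\qquad|\Delta\ell|\le L\|\Delta F\|.\tag{5}$$

In particular, $\|w^*\|\le L\|F(0)\|$.

*Tasks (T1) and (T2).* Let $F$ have $N-1$ variables. Take $\lambda=\ell$ for (T1) and $\lambda\equiv1$ for (T2), and put

$$\hat F(w,t)=(F(w),\lambda(w)).$$

This map is $L$-nested, because (5) gives (iii) for the last index. Let $K=\|C^{-T}\|/\min_ih_i$. Choose an admissible $\theta$ satisfying (3) and $2LK\theta<1$. By Theorem 2.1, $f(x)=B^T\hat F(Bx)$ is a $P_*(\kappa)$-map.

Write $Bx=(w,t)$. Since $Bh=\theta^Ne_N$, the map $f$ is constant in the direction $h$, and

$$h^Tf(x)=\theta^N\lambda(w).\tag{6}$$

Put $\mu=\theta^N/(2Ne^Th)$. Note that $e^Th\ge(Ch)_N=1$.

Suppose that $\lambda(w^*)\ge1$. On the line $B^{-1}(w^*,0)+Rh$ we have

$$f=\theta^N\lambda(w^*)\,C^Te_N\ge\mu e.$$

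Since $h>0$, this line meets $(0,\rho]^N$ for an admissible $\rho$.

Next, let $x$ be any point with $f(x)\ge-\mu e$. By (6),

$$0\le h^T[f(x)+\mu e]\le\theta^N[\lambda(w)+1/2].$$

Thus, $\lambda(w)+1>0$ and $\|f(x)\|\le\theta^N[\lambda(w)+1]/\min_ih_i$. Since $\Theta\hat F=C^{-T}f$, we obtain $\|F(w)\|\le K\theta[\lambda(w)+1]$. By (5),

$$|\ell(w)-\ell(w^*)|<[\lambda(w)+1]/2.\tag{7}$$

We use the instance $\mu^{-1}f(\rho x)$. For $\lambda=\ell$, inequality (7) is impossible when $\ell(w^*)\le-1$. So the two cases of (T1) correspond to the two signs of $\ell(w^*)$. For $\lambda\equiv1$, the promise of (T2) holds. By (7), every answer gives a point $w$ at which $\ell$ has the sign of $\ell(w^*)$.

*Task (T3).* Apply Theorem 2.1 to $F$ itself, and take an admissible $\rho\ge1+\|B^{-1}w^*\|$. The map

$$f_0(x)=B^TF(B(x-\rho e))$$

vanishes at a point $x^*$ with $e\le x^*\le(2\rho-1)e$. As in the artificial problem of Ref. 2, put

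$$f(x,y)=\Lambda\,(f_0(x)+y,\ 2\rho e-x),\qquad\Lambda>0.$$

Up to the factor $\Lambda$, this splits each product in (1) into two terms with the same sum. Hence, $f$ is a $P_*(\kappa)$-map. The point $(\rho e,te)$ is strictly feasible for $t>\|f_0(\rho e)\|$, and $X^*=(x^*,0)$ solves the CP.

Let $X=(x,y)$ be an answer to (T3). For the pair $X,X^*$, the $i$th product in (1) is at most $X_if_i(X)$. Therefore,

$$X^Tf(X^*)+X^{*T}f(X)\le(1+\kappa)X^Tf(X)\le2.$$

The left side is at least $\Lambda[e^Ty+e^T(f_0(x)+y)]\ge\Lambda\|f_0(x)\|$. For a large admissible $\Lambda$, (5) gives $|\ell(w)-\ell(w^*)|<1$ at $w=B(x-\rho e)$.

Since $d$ is fixed, all these polynomials can be expanded in polynomial time. □

## 4. Hardness of Strict Feasibility for Polynomial CPs

We begin with cubic maps. A P-matrix is a matrix whose principal minors are all positive. The linear CP with such a matrix has a unique solution.

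**Theorem 4.1.** Let $d=3$ and $\kappa>0$. The linear CP with an arbitrary rational P-matrix and rational constant term can be solved in polynomial time with calls to any one of (T1), (T2), (T3).

**Proof.** Let $x^*$ solve the CP with the map $Mx+q$. Scale $q$ so that $x^*\in[0,1]^n$. Then scale $M$ and $q$ together so that $\|Mu+q\|\le1$ on $[0,1]^n$. By Cramer's rule, these scalings are admissible, and the nonzero components of $x^*$ are at least some admissible $\gamma$. It suffices to find the support of $x^*$.

Let $z_{i,0}$ abbreviate $(Mu+q)_i$. For $i\le n$ and $1\le k\le p$, put

$$G_{i,k}=z_{i,k}+z_{i,k}^3-2z_{i,k-1},\qquad Q_i=2u_i-1+z_{i,p}.$$

List the variables $z_{i,k}$ by decreasing $k$. Conditions (a) and (b) hold with an admissible $L$. At every point, $\partial Q=2I+DM$ with a positive diagonal matrix $D$. The principal minors of this matrix are at least 1, so (c) holds.

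Let $\phi(t)$ be the solution $z$ of $z+z^3=2t$. This function is odd and maps $[0,1]$ onto itself. For $0<t\le1$,

$$\frac{1-z}{z}=\frac{1-t}{t}\cdot\frac{1+z^2}{2+z+z^2}\le\frac12\cdot\frac{1-t}{t}.$$

Hence, the $p$th iterate satisfies $|t|(1-|\phi^p(t)|)\le2^{-p}$ on $[-1,1]$.

The zero of $(G,Q)$ is determined by

$$u_i=[1-\phi^p(t_i)]/2,\qquad t=Mu+q.$$

By Brouwer's theorem and uniqueness, it has $u\in[0,1]^n$. Thus, $u_it_i\le2^{-p}$ when $t_i>0$, and $(1-u_i)|t_i|\le2^{-p}$ when $t_i<0$.

Let $\Pi$ be the projection onto $[0,1]^n$, and put $\pi(u)=u-\Pi(u-Mu-q)$. We have $\|\pi(u)\|\le2^{-p/2}$ and $\pi(x^*)=0$. As in Ref. 15,

$$\pi(u)-\pi(x^*)=(I-E+EM)(u-x^*)$$

for a diagonal $E$ with entries in $[0,1]$. The determinant of $I-E+EM$ is a convex combination of 1 and the principal minors of $M$. Its inverse therefore has an admissible bound independent of $p$. A polynomially large $p$ gives $\|u-x^*\|\le\gamma/4$.

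Theorem 3.1, applied with $\ell=4u_i/\gamma-2$, now decides whether $x_i^*>0$. □

We turn to the main result.

**Definition 4.1.** See Ref. 8. An instance of the *sink-of-verifiable-line problem* (SVL) consists of a binary string $v_0$, an integer $T$ written in binary, and Boolean circuits $S$ and $V$. Put $v_t=S^t(v_0)$. It is promised that, for $0\le t\le T$, the circuit $V$ accepts $(v,t)$ exactly when $v=v_t$. The task is to find $v_T$.

**Definition 4.2.** A *smooth circuit* with input $u\in R^n$ is a list of signals $z_k=\varphi_k(\ell_k)$. Here, $\ell_k$ is a rational affine function of $u,z_1,\dots,z_{k-1}$, and the gate $\varphi_k$ is one of

$$\beta(t)=1/(1+t^2),\qquad t^2,\qquad[t]_+^2.$$

The output is a rational affine map of $(z,u)$. The description includes a rational $A$ such that, for every $u$, the arguments of all gates of the last two kinds lie in $[-A,A]$.

Products of bounded signals are available, since $4ab=(a+b)^2-(a-b)^2$. By the chain rule, the output is $C^1$ and its Jacobian has an admissible bound on $R^n$.

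**Lemma 4.1.** From an SVL instance, one can construct in polynomial time a smooth circuit for a map $H:R^n\to R^n$ with the following properties. All leading principal minors of $H'$ equal 1 everywhere. Moreover, $H$ vanishes at a point $\xi^*\in\{-1,1\}^n$, prescribed components of which encode $v_T$.

**Proof.** Repeat the last vertex so that the line is $v_0,\dots,v_{2^k-1}$, and append to each vertex its index. Write the vertices as vectors in $\{-1,1\}^m$. We then have a circuit $S$ with $S(v_t)=v_{t+1}$. We also have circuits $V_1,\dots,V_k$ with values in $\{0,1\}$ such that

$$V_i(v_t,v)=1\iff v=v_{t+2^{i-1}},\qquad\text{for }t+2^{i-1}<2^k.$$

Extend each Boolean gate multilinearly. On inputs with components in $[-1,1]$, the components of $S$ then lie in $[-1,1]$, and $V_i$ lies in $[0,1]$.

Define

$$s(t)=2[t]_+^2-4[t-1/2]_+^2+2[t-1]_+^2,\qquad\chi(t)=s(10\beta(t)-8).$$

The function $s$ is nondecreasing, equals 0 for $t\le0$, and equals 1 for $t\ge1$. The function $\chi$ equals 1 for $|t|\le1/3$ and 0 for $|t|\ge1/2$. For $y\in R^m$, put

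$$\sigma(y)_r=\chi(2(y_r-1)/3)-\chi(2(y_r+1)/3),\qquad\varrho(y)=\prod_r[\chi(y_r-1)+\chi(y_r+1)].$$

If $\varrho(y)>0$, then $\sigma(y)$ is a sign vector. If $y$ is within $1/3$ of a sign vector $v$, then $\varrho(y)=1$ and $\sigma(y)=v$.

The variable is $\xi=(\xi_1,\dots,\xi_k)$, with blocks $\xi_i\in R^m$. Level $i$ receives an activation $a_i$ and a vertex $b_i$, and its role is to advance $2^{i-1}$ steps along the line. Starting from $a_k=1$ and $b_k=v_0$, compute for $i=k,\dots,1$

$$\begin{aligned}
c_i&=4\varrho(\xi_i)V_i(b_i,\sigma(\xi_i)),\\
a_{i-1}&=s(2a_i)\,[s(2-c_i)+s(c_i-3)],\\
b_{i-1}&=b_i+s(c_i-2)\,[\sigma(\xi_i)-b_i].
\end{aligned}$$

Then compute for $i=1,\dots,k$

$$\begin{aligned}
\psi_i&=\prod_{j<i}\prod_{r\le m}\chi(2^iH_{j,r}),\\
H_i&=\xi_i-\psi_i\,s(2a_i-1)\,\{s(c_i)\sigma(\xi_i)+[1-s(c_i)]S(b_0)\}.
\end{aligned}$$

The unbounded quantities $\xi_i$ and $H_i$ enter nonlinear gates only through $\beta$. So this is a smooth circuit of polynomial size.

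We first show that $a_i>0$ implies $b_i=v_t$ for some $t\le2^k-2^i$. In that case, and for $i\ge1$, we write $b_i^+=v_{t+2^{i-1}}$. The assertion is true for $i=k$. Suppose that it is true for $i$. The definition of $c_i$ gives

$$a_i>0,\ c_i>0\ \Longrightarrow\ \sigma(\xi_i)=b_i^+.\tag{8}$$

If $a_{i-1}>0$, then $a_i>0$, and either $c_i<2$ or $c_i>3$. Accordingly, $b_{i-1}=b_i$ or $b_{i-1}=b_i^+$. This proves the assertion for $i-1$.

Both $a_i$ and $b_i$ depend only on $\xi_{i+1},\dots,\xi_k$. By continuity, $b_i$ and hence $b_i^+$ are locally constant where $a_i>0$. Thus,

$$\tau_i=s(2a_i-1)\,b_i^+,$$

extended by zero where $a_i=0$, is a $C^1$ function of $\xi_{i+1},\dots,\xi_k$. We claim that

$$H_i=\xi_i-\psi_i(H_1,\dots,H_{i-1})\,\tau_i(\xi_{i+1},\dots,\xi_k).\tag{9}$$

We use induction on $i$, and may assume that $\psi_i>0$ and $a_i>1/2$. By (8), it suffices to prove that $S(b_0)=b_i^+$ when $c_i<1$. In this case, $a_{i-1}=1$ and $b_{i-1}=b_i$.

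Since $\psi_i>0$, we have $\|H_j\|<2^{-i-1}$ for all $j<i$. Hence, $\psi_j=1$ for all $j<i$. If $1\le j<i$ and $a_j=1$, the induction hypothesis gives $\|\xi_j-b_j^+\|<1/3$. Then $c_j=4$, $a_{j-1}=1$, and $b_{j-1}=b_j^+$. Descending from $j=i-1$ to $j=1$, we find that $b_0$ lies $2^{i-1}-1$ steps after $b_i$. This proves (9).

Differentiating (9) gives $\mathcal LH'=\mathcal U$, where $\mathcal L$ is lower triangular, $\mathcal U$ is upper triangular, and both have unit diagonal. So all leading principal minors of $H'$ equal 1.

Finally, take $\xi_i^*=v_{2^k-2^{i-1}}$. At this point, $a_i=1$ and $\xi_i^*=b_i^+$ for every $i$. Thus, (9) gives $H(\xi^*)=0$, and $\xi_1^*$ is the last vertex. □

The next lemma replaces gates by cubic equations.

**Lemma 4.2.** Let $\Gamma:R^n\to R^n$ be given by a smooth circuit, and let $\delta>0$ be rational. One can construct in polynomial time a constant $\eta>0$, an affine map $o(z,u)$, and cubic polynomials $g=(g_1,\dots,g_p)$ in $(z,u)\in R^p\times R^n$ with the following properties. The map $g$ satisfies Definition 3.1(a) with an admissible $L$. At every point where $\|g\|\le\eta$,

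$$\|z\|\le2,\qquad\|o-\Gamma(u)\|\le\delta,\qquad\|\partial o-\Gamma'(u)\|\le\delta.\tag{10}$$

Here, $\partial$ is taken along the level sets of $g$.

**Proof.** Consider $\beta$ on the whole line and the other gates on $[-A-1,A+1]$. On these sets, each gate has a bounded Lipschitz derivative.

Suppose that each gate is replaced by a function that differs from it there by at most $\gamma$, in value and in derivative. Let $E_k$ and $E_k'$ be the largest resulting errors in the first $k$ signals and in their gradients. As long as no argument moves by more than 1,

$$E_k\le K(E_{k-1}+\gamma),\qquad E_k'\le K(E_{k-1}'+E_{k-1}+\gamma),$$

with an admissible $K$. So a small admissible $\gamma$ changes the output and its Jacobian by at most $\delta/3$, uniformly on $R^n$. We make three such replacements in turn.

*Step 1.* We remove the gates $[t]_+^2$. After scaling, it suffices to approximate on $[-1,1]$. Let $q_j$ be the $j$th iterate of $q(t)=(3t-t^3)/2$. For $0<t\le1$,

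$$\frac{1-q(t)}{q(t)}=\frac{1-t}{t}\cdot\frac{2-t-t^2}{3-t^2}\le\frac23\cdot\frac{1-t}{t}.$$

Thus, $t[1-q_j(t)]\le(2/3)^j$. Since $q_j$ is increasing and concave on $[0,1]$,

$$t^2q_j'(t)\le2t[1-q_j(t/2)]\le4(2/3)^j.$$

As $q_j$ is odd, $t^2[1+q_j(t)]/2$ converges geometrically to $[t]_+^2$ in $C^1[-1,1]$. It is computed with $O(j)$ squarings of bounded signals.

*Step 2.* Replace each gate $t^2$ by

$$[1-\beta(\varepsilon t)]/\varepsilon^2=t^2/(1+\varepsilon^2t^2),$$

with a small admissible $\varepsilon$. All gates are now $\beta$. Let $\ell_1,\dots,\ell_p$ be their arguments, and let $o$ be the output map.

*Step 3.* For $0<\eta\le1$, put

$$g_k=(1+\ell_k^2)z_k+\eta z_k^3-1.$$

The derivative with respect to $z_k$ is $W_k=1+\ell_k^2+3\eta z_k^2$, and $2|\ell_kz_k|\le\eta^{-1/2}W_k$. So (a) holds when the signals are listed in reverse order.

A level set $g=\bar g$ is the graph of the circuit whose $k$th gate is the solution $z(t)$ of

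$$(1+t^2)z+\eta z^3=1+\bar g_k.$$

If $|\bar g_k|\le\eta$, then $0\le z\le2$ and $|z-\beta|\le9\eta$. From $z'=-2tz/(1+t^2+3\eta z^2)$, we also obtain $|z'-\beta'|\le21\eta$. These bounds hold on the whole line. A small admissible $\eta$ gives (10). □

The equations of Lemma 4.2 reproduce $\Gamma$ only where $g$ is small, whereas Definition 3.1(c) must hold everywhere. We will suppress the output wherever $g$ is not small. This works because $g$ is constant on the sets along which $\partial$ differentiates.

**Theorem 4.2.** Let $d=7$ and $\kappa>0$. Then SVL can be solved in polynomial time with calls to any one of (T1), (T2), (T3).

**Proof.** The map $H$ of Lemma 4.1 is a feedback system with $m=0$ and an admissible constant. By Lemma 3.1 and Theorem 2.1, we can compute a nonsingular $B$ such that

$$\Gamma(u)=\Lambda B^TH(\Lambda Bu)$$

is a $P_*(1)$-map for every $\Lambda>0$. Since $H^{-1}$ has an admissible Lipschitz constant, a large admissible $\Lambda$ ensures that

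$$\|\Gamma(u)\|\le4\ \Longrightarrow\ \|\Lambda Bu-\xi^*\|\le1/2\ \text{ and }\ \|u\|\le1.\tag{11}$$

Taking difference quotients in (1) shows that $\Gamma'(u)$ is a $P_*$-matrix. Its principal minors are therefore nonnegative (Ref. 2). Hence, for every diagonal $D$ with entries in $[0,1]$, the principal minors of $I+D\Gamma'(u)$ are at least 1. These matrices have an admissible bound. Choose an admissible $\delta\le1$ such that their principal minors remain at least $1/2$ under perturbations of norm at most $2\delta$.

Apply Lemma 4.2 to $\Gamma$ and $\delta$, and put

$$\nu=(1+z^Tz+u^Tu)^{1/2}.$$

By (a), $\partial z$ has an admissible bound at all points. So there is an admissible $L_0$ with $\|\partial o\|\le L_0$ and $\|\partial\nu\|\le L_0$ everywhere, where $\partial\nu$ is regarded as a matrix with one row. Let

$$K=L_0/(\delta\eta^2),\qquad\varepsilon=\min\{\delta/(6L_0),\ 1/(1+4p+n)\}.$$

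Introduce $y\in R^n$, and define

$$Y_j=y_j\,(1+Kg^Tg+y_j^6+\varepsilon^6\nu^6)-o_j,\qquad Q=u+y.$$

The map $F=(Y,g,Q)$, in the variables $(y,z,u)$, is polynomial of degree at most seven. We show that it is a feedback system with $G=(Y,g)$.

The derivative of $Y_j$ with respect to $y_j$ is

$$W_j=1+Kg^Tg+7y_j^6+\varepsilon^6\nu^6,$$

and $|y_j|(\varepsilon\nu)^5\le W_j$. The other partial derivatives of $Y_j$ are bounded by an admissible multiple of $1+|y_j|\nu^5$, and hence by an admissible multiple of $W_j$. This proves (a). Condition (b) is clear.

Since $\partial g=0$ and $\partial Y=0$,

$$\partial y_j=W_j^{-1}\,\partial o_j-6\varepsilon\,W_j^{-1}y_j(\varepsilon\nu)^5\,\partial\nu.\tag{12}$$

The last term has norm at most $6\varepsilon L_0\le\delta$. We consider two cases.

*Case 1.* $\|g\|\le\eta$. By (10) and (12), $\partial Q$ is within $2\delta$ of $I+D\Gamma'(u)$, where $D=\operatorname{diag}(1/W_j)$.

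*Case 2.* $\|g\|>\eta$. Then $W_j\ge L_0/\delta$ for every $j$. By (12), $\partial Q$ is within $2\delta$ of $I$.

In both cases, the principal minors of $\partial Q$ are at least $1/2$. This proves (c).

It remains to locate the unique zero of $F$. The equations $g=0$ and $Q=0$ determine a continuous function $z=z(u)$ and give $y=-u$. The equation $Y=0$ then reads $\Gamma(u)=\zeta(u)$, where

$$\zeta_j(u)=\Gamma_j(u)-o_j-u_j(1+u_j^6+\varepsilon^6\nu^6).$$

For $\|u\|\le1$, (10) gives $\varepsilon\nu\le1$ and $\|\zeta(u)\|\le4$. By (11), the continuous map $\Gamma^{-1}\circ\zeta$ sends this cube into itself, so it has a fixed point. Thus, the zero of $F$ satisfies $\|\Lambda Bu-\xi^*\|\le1/2$.

Theorem 3.1, applied with $\ell=2(\Lambda Bu)_r$, determines the $r$th component of $\xi^*$. Doing this for each $r$ recovers $v_T$. □

Bitansky, Paneth, and Rosen (Ref. 8) proved that SVL has no probabilistic polynomial-time algorithm under the assumption in the next statement.

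**Corollary 4.1.** Assume that indistinguishability obfuscation and injective one-way functions exist, both with subexponential security. For every $\kappa>0$ and $d\ge7$, none of (T1), (T2), (T3) has a probabilistic polynomial-time algorithm.

We close the section with two limits on these results. The first shows that Theorem 4.1 uses the lowest degree in which nonlinear $P_*$-maps occur.

**Proposition 4.1.** A polynomial $P_*(\kappa)$-map on $R^n$ of degree at most two is affine.

**Proof.** Let $T^k$ be the constant matrix with entries $T^k_{ij}=\partial^2f_i/\partial x_j\partial x_k$. Every Jacobian of $f$, regarded as a linear map, satisfies (1). So do the limits $\pm T^k$ of $f'(\pm te_k)/t$ as $t\to\infty$.

Testing on $e_i$ gives $T^k_{ii}=0$. Testing on $e_i\pm e_j$ then gives $\operatorname{sign}T^k_{ij}=-\operatorname{sign}T^k_{ji}$. Thus, $t_{ijk}=\operatorname{sign}T^k_{ij}$ is antisymmetric in $i,j$ and symmetric in $j,k$. Therefore,

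$$t_{ijk}=-t_{jki}=t_{kij}=-t_{ijk},$$

and all second derivatives vanish. □

The second shows that (T1) is not NP-hard, under reductions that respect its promises, unless NP = coNP.

**Proposition 4.2.** For fixed $d$ and $\kappa$, both cases of (T1) have certificates of polynomial size that can be checked in polynomial time.

**Proof.** Let $A$ be an admissible bound for $\|f\|$ on $[0,1]^n$. Take an admissible $\rho\ge2(1+\kappa)n(A+1)+2$. The variational inequality for $f$ on $[0,\rho]^n$ has a solution by Brouwer's theorem. Rounding its interior components gives a rational $x\in[0,\rho]^n$ of polynomial size with

$$x_i<\rho\ \Rightarrow\ f_i(x)\ge-1,\qquad x_i>0\ \Rightarrow\ f_i(x)\le1/2.$$

Any such point decides (T1). If all $x_i<\rho$, then $f(x)\ge-e$, which excludes the second case.

Suppose that some $x_j=\rho$, and that $f(u)\ge e$ for some $u\in(0,1]^n$. Every product $(x_i-u_i)[f_i(x)-f_i(u)]$ is at most $A+1$, while the $j$th is at most $-(\rho-1)/2$. This contradicts (1). So $x_j=\rho$ excludes the first case. □

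## 5. Final Remarks

For each fixed $\kappa>0$, the three tasks are polynomially solvable in degree at most two, by Proposition 4.1, linear programming, and Ref. 2. In degree three, they are at least as hard as the general P-matrix linear CP. In degree seven, they are at least as hard as SVL. Under the assumption of Corollary 4.1, no criterion checkable in polynomial time can therefore characterize strict feasibility for polynomial $P_*$-maps. Under the same assumption, the polynomial interior-point bound for affine $P_*(\kappa)$-maps cannot extend to degree seven without an additional parameter, such as the smoothness constants of Refs. 6–7.

Our instances have coefficients of polynomial bit length but exponential magnitude. The results thus concern algorithms that are polynomial in the number of digits. They do not exclude methods whose cost is polynomial in the reciprocal of the relative accuracy. We have not determined whether the degree in Theorem 4.2 can be lowered to three.
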